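# The Price of Dueling in Multi-Player Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Players who cooperate over a network act on stale information, and this is thought to hurt more when they learn from duels than when they learn from rewards. We ask how much more, on the same network and with the same gap. For an individual player, the worst-case answer is a factor of exactly three. On every graph, a player's minimax regret with $K$ dueling arms is essentially at most three times its minimax regret with $K^{1+\epsilon}$ ordinary arms, and no smaller constant works at the root of a complete tree. We also give a fully distributed algorithm whose group regret is within a factor of three on every graph. Finally, we determine the minimax regret of every player, including the leading constant, on high-degree complete trees and regular graphs of large girth. For a fixed gap, duels double the group regret on both families. The lower bounds rest on one principle: a player who learns from rewards needs about $K$ observations, while a player who learns from duels needs about $K^2$ chains of observations.

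## 1 INTRODUCTION

In a cooperative multi-armed bandit (MAB), $M$ players on a graph draw from the same $K$ arms, and their observations travel one edge per round. Raveh, Honda and Sugiyama (2025) introduced the counterpart of this problem for dueling bandits (Yue et al., 2012). Each player compares two arms, and the goal is to find the Condorcet winner (CW).

They argue that delays are especially harmful for duels, since there are quadratically many pairs and an uninformed player may compare irrelevant arms. Their lower bound, however, is asymptotic in the horizon and does not involve the graph. It cannot tell whether this difficulty is real. We therefore ask: **on a given network, by what factor do duels increase the optimal regret over rewards?**

Two extreme cases suggest different answers. With gap $\Delta$, a single adaptive player needs about $K/\Delta^2$ observations under either feedback. A nonadaptive learner needs about $K/\Delta^2$ rewards but $K^2/\Delta^2$ duels. A network lies between these cases, because distant players supply many observations but are slow to instruct. Our contributions are:

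- We prove a finite-time lower bound for every graph and every algorithm, in terms of the number of chains of duels that can influence a player.
- We show that duels cost any designated player at most a factor $3+\epsilon$, and that the constant $3$ is optimal.
- We give a fully distributed algorithm, which does not need the graph as input, that loses at most a factor $3+\epsilon$ in group regret.
- We find the minimax regret up to a factor $1+o(1)$ on two families of graphs. On $d$-regular graphs of large girth it is $\Delta\log_{d-1}(K^2/\Delta^2)$ per player with duels, against $\Delta\log_{d-1}(K/\Delta^2)$ with rewards.

The two general comparisons allow the MAB slightly more arms. Our results concern large networks, where regret is dominated by the time needed to find the CW. They do not address the coefficient of $\log T$ for a fixed network.

Section 2 defines the problem and Section 3 gives the lower bound. Sections 4 and 5 present the algorithms, Section 6 derives the exact constants, and Section 7 concludes. Related work is in Appendix A, and full proofs are in Appendices B–E.

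## 2 PROBLEM FORMULATION

The players are the vertices of a connected graph $\mathcal G$, and $\mathcal N_r(m)$ is the ball of radius $r$ around $m$. In each round $t\le T$, player $m$ draws a pair $(i,j)\in[K]^2$, and $i$ wins with probability $1/2+\Delta_{ij}$, independently of the past. Here $\Delta_{ij}=-\Delta_{ji}$ and $K\ge2$.

We assume a CW $i^*$ with $\Delta_{i^*j}\ge\Delta$ for all $j\ne i^*$, where $0<\Delta\le1/4$. No transitivity is assumed. Drawing $(i,j)$ costs $(\Delta_{i^*i}+\Delta_{i^*j})/2$. The total cost of player $m$ is $\mathcal R_m(T)$, and the group regret is $\mathcal R(T)=\sum_m\mathcal R_m(T)$. Players know $\Delta$, $M$ and $T$ and share a random seed. We write
$$\Delta_{\max}=\max_j\Delta_{i^*j},\qquad \ell=\log_2(KMT),\qquad \Lambda=\ell/\Delta^2 .$$

Communication is message passing with the decay parameter equal to the diameter. Call $x=(m,t)$ a *move*, and write
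$$(m',t')\prec(m,t)\quad\text{if}\quad t-t'\ge\max\{1,\operatorname{dist}(m,m')\}.$$
The draw at $x$ may depend on the pairs and outcomes of all moves $y\prec x$. Since $\prec$ is transitive, anything computed from the duels available at $y$ can be recomputed at $x$. We may therefore speak of sending arbitrary messages.

The number of moves preceding $(m,t+1)$ is $V_m(t)=\sum_{r=1}^t|\mathcal N_r(m)|$. Let $\tau_m(n)$ be the least $t\ge1$ with $V_m(t)\ge n$, or $T$ if that is smaller. This is the time player $m$ needs to collect $n$ observations.

Let $R^{\rm duel}_m(K)$ be the minimax expected regret of player $m$ over matrices with $\Delta_{i^*j}=\Delta$ for all $j\neq i^*$. Let $R^{\rm rew}_m(K)$ be the same quantity for a Bernoulli MAB with one mean $1/2+\Delta$ and all other means $1/2$, on the same graph and horizon. Omitting $m$ denotes the minimax group regret. The MAB benchmark follows from standard arguments.

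**Lemma 2.1.** *There is an absolute constant $C$ such that, for every $\epsilon>0$,*
$$(1-1/K-2\epsilon)\,\Delta\,\tau_m(\epsilon^2K/\Delta^2)\le R^{\rm rew}_m(K)\le\Delta\,(\tau_m(CK\Lambda)+1).$$
*The sums of these bounds over $m$ hold for $R^{\rm rew}(K)$.*

## 3 FINITE-TIME LOWER BOUND

For $\beta>0$, define
$$W_\beta(x)=1+\beta\sum_{y\prec x}W_\beta(y).$$
This counts the chains $y_1\prec\dots\prec y_j\prec x$, $j\ge0$, giving each the weight $\beta^j$.

**Theorem 3.1.** *Rank the arms uniformly at random, and let $\Delta_{ij}=\Delta$ whenever $i$ is ranked above $j$. Let $0<\eta\le1$ and $\beta=(60/\eta)\min\{1,200\Delta^2\ln K\}$. For every graph, algorithm and move $x$,*
$$\mathbb P(\text{the pair drawn at }x\text{ contains the CW})\le15\left(\frac{W_\beta(x)}{K^{2-\eta}}\right)^{1/3}.$$

The hard instance is a total order with strong stochastic transitivity. Let $\omega_m(t)$ be the number of $t$-step walks from $m$ that may stay in place. A chain is determined by its set of rounds and a walk through its players, so
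$$W_\beta(m,t+1)\le(1+\beta)^t\,\omega_m(t).\tag{1}$$
On rapidly growing graphs, rewards thus require about $K$ players within reach, while duels require about $K^2$ walks.

**Proof Outline.** A player who has seen few duels among the best $k'$ arms knows almost nothing about their order. It then draws two of the best $k$ arms with probability $O((k/k')^2)$. Doing better requires earlier duels among the best $k'$ arms, which face the same constraint. Unrolling this recursion gives a sum over chains.

## 4 A LEADER-BASED ALGORITHM WITH PIPELINED PIVOTS

A natural strategy uses three batches. It compares all pairs in a sample to obtain strong *pivots*, compares every arm with the pivots, and then compares all pairs of survivors. A leader who runs this strategy over a tree must cross the tree five times. We reduce this to three by letting the candidates climb the tree slowly, while pivots computed higher up come down to meet them.

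**Scaffolds.** A *scaffold* is a rooted tree with all leaves at height $0$. Its nodes are hosted by players, and nodes of equal height have distinct hosts. Level $i$ has *branching* $b$ and *delay* $\lambda\ge1$ if every node of height $i$ has exactly $b$ children, hosted within distance $\lambda$ of it. A *step* on this level is $\lambda$ rounds. In two steps, a node can have a *batch* of up to $b$ duels performed by its children.

**Samplers.** The arms are partitioned into blocks, which are merged until one remains. A block without the CW may have no winner, so we represent it by a distribution.

A *sampler* for a partition $\mathcal B$ at height $h$ is a protocol of the following form. Its input is a publicly known block $B_v\in\mathcal B$ for each node $v$ of height $h$, with repetitions allowed. Each such node outputs an arm $X_v\in B_v$. We require that:

1. for every set $A$ of nodes, the joint law of $(X_v)_{v\in A}$ depends on the input only through $(B_v)_{v\in A}$;
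2. the law of $X_v$ is $\mu_{B_v}$, for distributions $(\mu_B)_{B\in\mathcal B}$ that do not depend on $v$.

Running $s=\Theta(\Lambda)$ independent executions in parallel gives each node a *token*, consisting of the name of its block and the empirical distribution of its $s$ outputs. To *compare* two tokens, a node requests $s$ duels between independent draws from them. The *estimate* is the fraction of wins minus $1/2$.

**Algorithm 1 (one merging stage).** The input is an integer $u$ and a sampler for $\mathcal B$ at height $h$, where levels $h,\dots,h+2u$ have branching $b$ and delay $\lambda$. Heights below are relative to $h$, and $R=\Theta(\ell^2)$.

Once and for all, place the blocks in uniformly random distinct slots of $\lceil|\mathcal B|/b^u\rceil$ lists with $b^u$ slots each. The union of each list is a new block. Given a new block $B_v$ for each node $v$ of height $u$, do the following.

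1. Relabel the scaffold by a uniformly random automorphism. For each $a\in[u]$, draw a sample $S_a$ of $b^a$ independent uniform blocks of $\mathcal B$.
2. Using independent parallel executions of the old sampler, produce two kinds of tokens at height $0$:
   - Below each $v$ of height $u$, one *candidate* token per slot of its list. Empty slots use a dummy input whose output is ignored.
   - Below each node of height $2a$, two tokens per node, one node for each ordered pair of positions in $S_a$.
3. Compare each unordered pair of positions once, and send the estimates and tokens up to height $2a$. There, choose at most $1+\log_2b^a$ pivots such that every other entry of $S_a$ has a nonpositive estimate against some pivot. Send their tokens down to height $a-1$.
4. For $a=1,\dots,u$, each node of height $a-1$ compares each of its candidates with every pivot of a different name. It sends up the candidates whose estimates all exceed $\Delta/4$. The parent keeps the first $R$.
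5. Each node $v$ of height $u$ compares all pairs of its candidates. If one wins every comparison, $v$ outputs the most frequent arm of that token. Otherwise it outputs the first arm of $B_v$.

**Theorem 4.1.** *For every $\epsilon>0$ there is $C_\epsilon$ such that, for every graph and player $m$, some algorithm that knows the graph satisfies*
$$\mathbb E\mathcal R_m(T)\le\Delta_{\max}\left[(3+\epsilon)\,\tau_m\!\left(K^{1+\epsilon}\Lambda^{C_\epsilon}\right)+C_\epsilon\right].$$

Together with Lemma 2.1, and after enlarging $C_\epsilon$, this gives
$$R^{\rm duel}_m(K)\le(3+\epsilon)\,R^{\rm rew}_m\!\left(\lceil K^{1+\epsilon}\Lambda^{C_\epsilon}\rceil\right)+C_\epsilon\Delta.\tag{2}$$
The constant $C_\epsilon$ is very large, and the result is intended for the regime $\Lambda=K^{o(1)}$.

**Proof Outline.** Pivots computed from $b^a$ blocks let through roughly a $b^{-a}$ fraction of all blocks. They require $2a$ steps up and about $a$ steps down, so they arrive after about $3a$ steps. The candidates also need three steps per level, two for a batch and one to climb. The two flows therefore stay synchronized. We then show that every large ball contains a scaffold in which most levels can be arranged in runs of nearly equal delay.

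## 5 A FULLY DISTRIBUTED APPROACH

Algorithm 1 organizes the network around one player. For the group regret, a simpler rule suffices.

At move $x$, let $n^x_{ij}$ be the number of received duels between $i$ and $j$. Let $\hat\Delta^x_{ij}$ be the empirical margin, taken to be $0$ if $i=j$ or $n^x_{ij}=0$. With $1/0=\infty$, the candidate set is
$$\mathcal C_x=\left\{i:\ \hat\Delta^y_{ij}+\sqrt{3\ell/n^y_{ij}}\ge\Delta\ \text{ for all }j\ne i\text{ and all }y\preceq x\right\}.$$

The shared seed provides the set $S$ of values of $k=\lceil\sqrt K\rceil$ independent uniform arms. It also provides independent standard exponential variables $\xi_{p,i}$. Put $s_0=\lceil3\ln(4k)\rceil$ and $\psi(z)=\min\{1,\max\{0,1-2z/\Delta\}\}$. Starting from $w_1\equiv1$ on $S$, a player computes
$$j_p=\arg\min_{i\in S}\frac{\xi_{p,i}}{w_p(i)},\qquad w_{p+1}(i)=w_p(i)\,e^{-\psi(\hat\Delta^x_{ij_p})},\qquad p=1,\dots,s_0.\tag{3}$$
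It does this for $\lceil\ell\rceil+2$ independent arrays $\xi$, which are the same at all moves. The resulting arms are its pivots.

**Algorithm 2 (at move $x$).** If $\mathcal C_x=\{i\}$, draw $(i,i)$. Otherwise, using private randomness, draw each of the following with probability $1/3$:

1. a uniform pair of distinct arms of $S$;
2. a uniform pivot and a uniform other arm;
3. a uniform pair of distinct arms of $\mathcal C_x$.

If the chosen option is impossible, draw any pair.

**Theorem 5.1.** *There is an absolute constant $C$ such that, on every graph and for every $\epsilon\in(0,1)$, Algorithm 2 satisfies*
$$\mathbb E\mathcal R(T)\le\Delta_{\max}\left[3\,\frac{1+\epsilon}{1-\epsilon}\sum_m\tau_m\!\left(\frac{CK\ell^5}{\epsilon^2\Delta^2}\right)+4M\right].$$

By Lemma 2.1, only polylogarithmic slack in the number of arms is now needed:
$$R^{\rm duel}(K)\le(3+\epsilon)\,R^{\rm rew}\!\left(\lceil C_\epsilon K\ell^5\rceil\right)+4M\Delta.\tag{4}$$

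**Proof Outline.** The shared exponentials make players with different data agree on a useful set of pivots. A player finishes within about $3r$ rounds if it belongs to a set in which everyone has many members within distance $r$. An edge count shows that the players outside this set barely outnumber those whose balls are too small even for an MAB.

## 6 EXACT REGRET ON TREES AND LOCALLY TREE-LIKE GRAPHS

**Theorem 6.1.** *Let $K\to\infty$.*

*(a) Let $\mathcal G$ be $d$-regular with $3\le d=K^{o(1)}$, and put $t_0=\log_{d-1}(K^2/\Delta^2)$. Suppose that the girth and $T$ are at least $3t_0$, that $\ell=K^{o(1)}$, and that $d\to\infty$ or $\Delta^2\ln K\to0$. Then, for every player,*
$$R^{\rm duel}_m=(1+o(1))\,\Delta\log_{d-1}\frac{K^2}{\Delta^2},\qquad R^{\rm rew}_m=(1+o(1))\,\Delta\log_{d-1}\frac{K}{\Delta^2}.$$

*(b) Let $\mathcal G$ be the complete $d$-ary tree of height $L$, with $d,L\to\infty$ and $(\log_dK)/L\to\sigma\in[1/2,1)$. Suppose that $\Lambda=K^{o(1)}$ and $T\ge4L$. Then, uniformly over players $m$ of depth $h$,*
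$$R^{\rm duel}_m=\Delta\big[(4\sigma-1)L+h+o(L)\big],\qquad R^{\rm rew}_m=\Delta\big[\max\{\sigma L,(2\sigma-1)L+h\}+o(L)\big].$$

*In both cases one algorithm attains these values for all players, and the minimax group regret is asymptotic to their sum.*

At the root in (b), the ratio of the two regrets tends to $4-1/\sigma$, which approaches $3$ as $\sigma\to1$. At a leaf it tends to $2$, and almost all players are leaves.

**Corollary 6.2.** *The constant $3$ in (2) is optimal. The optimal constant in (4) lies in $[2,3]$.*

On the tree in (b), the optimal group regret is $(4+o(1))\Delta M\log_dK$. The guarantees of Raveh et al. (2025) and Howson et al. (2024) are at least of order $\Delta MK$ there. Part (a) shows that on some networks a player must indeed wait for $(K^2/\Delta^2)^{1-o(1)}$ duels, however adaptively they are chosen.

## 7 CONCLUSION AND FUTURE WORK

Delays do hurt duels more than rewards, and the worst-case factor for an individual player is three. Two questions remain open. We do not know the best universal constant for the group regret, which we have only placed between two and three. We also do not know whether one algorithm can attain (2) for all players at once on every graph.

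## A RELATED WORK

Raveh et al. (2025) attain the optimal $\log T$ coefficient for multi-player dueling bandits, with additive terms polynomial in $K$ for each player. Howson et al. (2024) give a black-box reduction whose overhead is the sum of the distances to a leader times the sum of the gaps. For rewards, Barnea et al. (2025) obtain individual regret bounds free of the diameter. These algorithms do not need the gap as input, whereas ours do. None of these works separates the two kinds of feedback. For a single learner, Agarwal et al. (2022) study batched duels and Saad et al. (2026) study CW identification.

The closest techniques come from parallel selection (Valiant, 1975; Reischuk, 1985; Braverman et al., 2016), where all outcomes become public after each batch. Sampling, filtering and comparing the survivors is the standard scheme there. Braverman et al. also prove one- and two-batch lower bounds by finding ranges of ranks that contain few comparisons. Theorem 3.1 develops that idea for arbitrary partial orders of moves. Gopi et al. (2020) state that selection with adversarial comparators needs $\Omega(\log\log K)$ batches of near-linear size. That bound does not carry over to finding the CW of a matrix fixed before the sample is drawn, for which Lemma C.1 yields three batches.

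We use several known tools. Tournaments have logarithmic dominating sets (Erdős, 1963). Lemma C.1 is the compression bound of Littlestone and Warmuth (1986). Lemma C.5 is a coarse differentiation argument (Eskin et al., 2012). Rule (3) uses correlated sampling (Kleinberg and Tardos, 2002), and agreement between separate executions is also the subject of Deb et al. (2026).

## B LOWER BOUND PROOFS

### B.1 Proof of Lemma 2.1

Let $\mathbb P_0$ be the law when all means are $1/2$, and let $\mathbb P_i$ be the law when arm $i$ is best. Restrict both to the moves preceding $(m,t+1)$. By the chain rule, the average of $\mathrm{KL}(\mathbb P_0,\mathbb P_i)$ over $i$ is at most $3\Delta^2V_m(t)/K$. By the inequalities of Pinsker and Jensen, a uniformly chosen best arm is played at $(m,t+1)$ with probability at most $1/K+2\epsilon$ whenever $t<\tau_m(\epsilon^2K/\Delta^2)$. Summing over $t$, and over $m$ for the group, gives the lower bound.

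For the upper bound, each player draws uniform arms until it has received $n=CK\Lambda$ uniform draws. It then commits to the empirically best arm, which is wrong with probability at most $1/T$ by the Chernoff and Hoeffding bounds. If a move preceding $x$ has committed, its $n$ draws also precede $x$. Hence player $m$ commits after at most $\tau_m(n)$ rounds. ∎

### B.2 Proof of Theorem 3.1

Include all algorithmic randomness in the seed. Put $k_a=\lfloor K2^{-a}\rfloor$, and consider integers $a\ge0$ with $k_a\ge2$. Let $A_a$ be the set of the best $k_a$ arms. Let $E_x(a)$ be the event that move $x$ draws two distinct arms of $A_a$. Define
$$p_x(a)=\mathbb P(E_x(a)),\qquad N_x(a)=\sum_{y\prec x}\mathbf 1\{E_y(a)\},\qquad n_0=\frac1{200\Delta^2\ln K},\qquad\kappa=\min\{1,1/n_0\}.$$
Since $N_x(a)$ is an integer, Markov's inequality gives
$$\mathbb P(N_x(a)>n_0)\le\kappa\sum_{y\prec x}p_y(a).\tag{5}$$

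**Step 1: change of measure.** Fix $x$ and consider only the moves preceding it. By transitivity, they are unaffected by all other moves. Let $\mathbb P_c$ be the law under which the ranking is still uniform, but duels inside $A_c$ are fair coins.

Let $\mathcal F_c$ be generated by the seed, the outcomes, the set $A_c$ and the ranking outside $A_c$. Under $\mathbb P_c$, the order inside $A_c$ is uniform given $\mathcal F_c$. The pair drawn at $x$ is $\mathcal F_c$-measurable, as is $N_x(c')$ for $c'\le c$. Hence, for $c\le a$,
$$\mathbb P_c(E_x(a)\mid\mathcal F_c)\le(k_a/k_c)^2\le4^{c-a}.\tag{6}$$

The logarithm of $d\mathbb P/d\mathbb P_c$ is a sum of $N_x(c)$ terms $\ln(1\pm2\Delta)$. Under either law, each term has conditional mean at most $4\Delta^2$ in absolute value and range at most $5\Delta$. Over at most $n_0$ terms, the drift is at most $1/2$. By the maximal Hoeffding inequality, the centered sum exceeds $1/2$ in absolute value within that many terms with probability at most
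$$2\exp\!\big(-1/(50n_0\Delta^2)\big)=2K^{-4}.$$
Thus every event $E\subseteq\{N_x(c)\le n_0\}$ satisfies
$$\mathbb P(E)\le e\,\mathbb P_c(E)+2K^{-4},\qquad\mathbb P_c(E)\le e\,\mathbb P(E)+2K^{-4}.\tag{7}$$

**Step 2: recursion.** Put $N_x(-1)=\infty$ and $F_c=\{N_x(c)\le n_0<N_x(c-1)\}\in\mathcal F_c$. The events $F_0,\dots,F_a$ partition $\{N_x(a)\le n_0\}$. Applying (7), then (6), then (7) again gives
$$\mathbb P(E_x(a)\cap F_c)\le e^24^{c-a}\,\mathbb P(F_c)+8K^{-4}.$$
Bound $\mathbb P(F_0)$ by $1$. Use (5) for $\mathbb P(F_c)$ with $c\ge1$ and for $\mathbb P(N_x(a)>n_0)$. Since $8(a+1)K^{-4}\le4^{-a}$ and $4e^2<30$, we obtain
$$4^ap_x(a)\le9+30\kappa\sum_{y\prec x}\sum_{c=0}^a4^cp_y(c).$$
Now $\sum_{c\le a}2^{\eta c}\le(2/\eta)2^{\eta a}$ and $\beta=60\kappa/\eta$. Induction along $\prec$ therefore yields
$$4^ap_x(a)\le9\cdot2^{\eta a}\,W_\beta(x).\tag{8}$$

**Step 3: conclusion.** Put $\rho=W_\beta(x)/K^{2-\eta}$. By (5), (8) and $2^{-a}\le2k_a/K$,
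$$\mathbb P(N_x(a)>n_0)\le\frac{9\kappa}{\beta}\,2^{-(2-\eta)a}W_\beta(x)\le k_a^2\rho.$$
Under $\mathbb P_a$, the pair at $x$ contains the CW with probability at most $2/k_a$. By (7), under $\mathbb P$ it does so with probability at most $k_a^2\rho+6/k_a$.

The theorem is trivial if $\rho>1/8$. Otherwise $2\le\rho^{-1/3}\le K$, and the largest $a$ with $k_a\ge\rho^{-1/3}$ has $k_a\le3\rho^{-1/3}$. This choice gives $15\rho^{1/3}$. ∎

## C LEADER-BASED ALGORITHM PROOFS

**Lemma C.1.** *Draw $k$ independent uniform elements of a finite set $\mathcal X$, and let $U$ be a fixed map from $\mathcal X^j$ to subsets of $\mathcal X$. With probability at least $1-\delta$, every $j$-tuple $P$ of sample entries for which $U(P)$ misses the sample satisfies*
$$\frac{|U(P)|}{|\mathcal X|}\le p:=\frac{2\,(j\ln(ek)+\ln(1/\delta))}{k}.$$

*Proof.* If $k\le2j$, then $p\ge1$. Otherwise, fix the positions of $P$ and condition on their values. The remaining entries all miss a set of density above $p$ with probability at most $e^{-pk/2}$. Sum over the $k^j$ choices of positions. ∎

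### C.1 Analysis of a Stage

Let $G$ be an upper bound on the total number of stages. Implicit constants in this subsection may depend on $u$ and $G$. We assume that $\Lambda\le MT$ and that each height has at most $MT$ nodes. Both hold in our applications.

Put $\delta=1/((G+2)KMT)$, so that $\delta\le\Delta/2$ and $\ln(1/\delta)=O(\ell)$. A sampler is *sound* if the block $B^*$ containing the CW has $\mu_{B^*}(i^*)\ge1-\delta$. Here the partitions are held fixed, and all other randomness is fresh in each execution. Singleton blocks give a sound sampler at height $0$ that takes no time.

A sampler can be *lifted* by one level in one step. Give $B_v$ to all children of $v$, and let the first child pass up its output. This preserves both sampler properties and soundness.

**Lemma C.2.** *Suppose the branching is large enough to perform the requested batches. Algorithm 1 turns a sampler at height $h$ into a sampler at height $h+u$ with $\lceil|\mathcal B|/b^u\rceil$ blocks, using $3u+8$ additional steps. If the old sampler is sound, the new one is sound with probability at least $1-\delta$ over the new partition.*

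*Proof.* **Schedule.** Count steps from the moment the tokens are ready. The comparisons in line 3 take two steps. The required pivots exist because, in any tournament, a vertex of maximum out-degree together with the vertices it beats covers at least half of the vertices.

The pivots of index $a$ reach height $a-1$ at step $2+2a+(a+1)=3a+3$. The batch in line 4 ends at step $3a+5$. Its survivors reach height $a$ at step $3(a+1)+3$, when the next pivots are due. Line 5 ends at step $3u+8$.

**Sampler properties.** The outputs on a set $A$ are determined by the candidate tokens below $A$, the sample tokens and fresh randomness. The joint law of those candidate tokens depends only on the inputs on $A$. The sample tokens come from independent executions that ignore the input. This proves property 1. The random automorphism gives every node a uniformly random role, which proves property 2.

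**Accuracy.** Extend $\Delta_{ij}$ bilinearly to distributions, writing $\Delta(\mu,\nu)$. Give every output node the new block containing $B^*$. Each token consists of $s$ independent draws from its distribution $\mu_B$. For a sufficiently large $s=O(\Lambda)$, Hoeffding's inequality and a union bound give the following with probability at least $1-\delta^2/3$:

- Every token $\hat\mu$ of a block $B$ has $|\Delta(\hat\mu,j)-\Delta(\mu_B,j)|\le\Delta/24$ for all arms $j$.
- Every comparison of tokens $\hat\mu,\hat\nu$ is within $\Delta/24$ of $\Delta(\hat\mu,\hat\nu)$.
- The most frequent arm of every token of $B^*$ is $i^*$.

On this event, every estimate for blocks $B,B'$ is within $\Delta/8$ of $\Delta(\mu_B,\mu_{B'})$. For $B\ne B^*$, soundness gives
$$\Delta(\mu_{B^*},\mu_B)\ge(1-\delta)\Delta-\delta/2\ge\Delta/2.$$
So $B^*$ passes every filter, and it wins line 5 unless it is discarded by the limit $R$.

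**No overflow.** Consider the node of height $a$ above a slot holding $B^*$. Let $P$ be the pivots chosen by its ancestor of height $2a$, and define
$$U(P)=\{B\in\mathcal B:\ \Delta(\mu_B,\mu_{B'})>\Delta/8\text{ for all }B'\in P\}.$$
On the accuracy event, $U(P)$ misses $S_a$, and every candidate that passes the filter belongs to $U(P)\cup P$. By Lemma C.1, outside an event of probability $\delta^2/3$, all these sets have density $O(\ell^2/b^a)$.

The pivots are independent of the new partition. Given the pivots and the slot of $B^*$, the number of blocks of $U(P)$ in the other $b^a-1$ slots below this node is hypergeometric. Its mean is at most $b^a|U(P)|/|\mathcal B|$, which is $O(\ell^2)$ under the density bound. By a Chernoff bound, a sufficiently large $R=O(\ell^2)$ prevents overflow at all these nodes, except with probability $\delta^2/3$.

The output is therefore wrong with probability at most $\delta^2$, averaged over the partition. Markov's inequality completes the proof. ∎

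**Batch sizes.** A stage adds $u+2$ batches with $O(R^2s)=O(\Lambda^5)$ duels per node. It also runs $(2u+1)s$ executions of the preceding sampler. Their inputs are known in advance, and they follow the same schedule, so their batches can be merged. Consequently, branching $(C\Lambda)^{G+4}$ suffices for $G$ stages, where $C=C(u,G)$.

Different batches occupy disjoint periods, and each is performed by nodes of a single height. No player is therefore asked for two duels in one round.

**Lemma C.3.** *Let $u\ge3$ and $n=u^2$. A sampler can cross $n$ consecutive levels of branching $b$ and delay $\lambda$ in at most $(3+4/u)n\lambda$ rounds and $u-2$ stages. In doing so, its number of blocks is divided by $b^{(1-2/u)n}$ and rounded up.*

*Proof.* Lift once, apply $u-2$ stages, and lift $2u-1$ times. The last stage uses heights up to $1+(u-1)u\le n$. The number of steps is $(u-2)(3u+8)+2u\le3n+4u$. ∎

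### C.2 Finding a Scaffold

**Lemma C.4.** *Let $J=\lceil H/\epsilon\rceil$. If $|\mathcal N_r(m)|\ge J(4bJ)^H$, there is a scaffold with $H$ levels of branching $b$ whose delays $\lambda_i$ and root host $m'$ satisfy*
$$\sum_{i=1}^H\lambda_i+\operatorname{dist}(m',m)\le(1+\epsilon)r+2H.$$

*Proof.* Take a shortest-path tree of $\mathcal N_r(m)$ rooted at $m$. We first show that any set $A$ of at least $2b$ vertices contains at least $|A|/(4b)$ disjoint groups of size $b$, with distinct representatives in the tree, such that each member $v$ and its representative $z$ satisfy
$$\operatorname{depth}(z)\le\operatorname{depth}(v),\qquad\operatorname{dist}(v,z)\le\operatorname{depth}(v)-\operatorname{depth}(z)+2.\tag{9}$$

While more than $b$ vertices of $A$ remain, take a deepest vertex with at least $b$ of them as proper descendants. Each of its child subtrees contains at most $b$ of them. Collect child subtrees until they contain between $b$ and $2b-1$. Form a group from $b$ of these vertices, take one of the collected children as representative, and delete the collected subtrees. This gives (9) and at least $(|A|-b)/(2b)\ge|A|/(4b)$ groups.

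Split the depths $[0,r]$ into $J$ equal bands, and let $A_0$ be the vertices in the most populated band. Given $A_{i-1}$, group it in a fresh copy of the tree. Let $A_i$ be the representatives in the band that contains most of them. Then $|A_i|\ge(4bJ)^{H-i}$.

Let $\rho_i$ be the least depth in $A_i$. By (9), the groups have delay at most
$$\lambda_i=\rho_{i-1}-\rho_i+\lfloor\epsilon r/H\rfloor+2\ge2.$$
Root the scaffold at a vertex of $A_H$ of depth $\rho_H$, and give each representative its group as children. The sum of the delays telescopes. ∎

**Lemma C.5.** *For $n\ge2$ and $\epsilon\in(0,1)$ there is $H$ with the following property. Given positive $\lambda_1,\dots,\lambda_H$ with mean $\bar\lambda$, give index $i$ the weight $\lambda_i+\epsilon\bar\lambda$. Call an interval balanced if it splits into $n$ consecutive parts of equal length, each with at most $(1+\epsilon)/n$ of its weight. Then disjoint balanced intervals cover at least $(1-\epsilon)H$ indices.*

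*Proof.* Take $H=n^j$. Starting from $[H]$, repeatedly split each unbalanced interval into $n$ equal parts, stopping at balanced intervals and singletons.

By strict concavity and compactness, there is $\theta=\theta(n,\epsilon)<1$ such that $\frac1n\sum_i\sqrt{z_i}\le\theta$ whenever $z\in[0,\infty)^n$ has mean $1$ and a coordinate at least $1+\epsilon$. Each split therefore multiplies the average square root of the mean weight by at most $\theta$. The set $E$ of final singletons satisfies
$$|E|\sqrt{\epsilon\bar\lambda}\le\sum_{i\in E}\sqrt{\lambda_i+\epsilon\bar\lambda}\le\theta^jH\sqrt{2\bar\lambda}.$$
Choose $j$ with $\theta^j\sqrt{2/\epsilon}\le\epsilon$. ∎

### C.3 Proof of Theorem 4.1

It suffices to prove the theorem for $\epsilon\le1/10$, with $O(\epsilon)$ in place of $\epsilon$. Put $u=\lceil1/\epsilon\rceil$ and $n=u^2$, take $H$ from Lemma C.5, and set
$$G=H,\qquad b=\left\lceil K^{1/((1-3\epsilon)H)}(C\Lambda)^{H+4}\right\rceil,\qquad N_0=J(4bJ)^H.$$
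The protocol will have at most $C_0=H(u+2)$ batches. Put $N=C_0N_0/\epsilon$ and $r=\tau_m(N)$. Then $N\le K^{1+5\epsilon}\Lambda^{C_\epsilon}$. The claim is trivial if $r=T$, so assume that $N\le V_m(r)\le MT$.

Attach $g-1$ fictitious leaves to every player, where $g=\lceil\epsilon r/C_0\rceil$. In the enlarged graph, the ball of radius $r+1$ around $m$ has at least $g|\mathcal N_r(m)|\ge gN/r\ge N_0$ vertices. Lemma C.4 gives a scaffold in it.

Apply Lemma C.5 to the delays. In each balanced interval, merge each of the $n$ parts into one level, multiplying branchings and adding delays. Cross these intervals by Lemma C.3, and cross all other levels by lifting.

There are at most $H$ stages, so the branching suffices. The number of blocks is divided by at least $b^{(1-3\epsilon)H}\ge K$, so one block remains. The root outputs the CW with probability at least $1-(G+1)\delta\ge1-1/T$. Player $m$ learns the output within
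$$(3+4/u)(1+\epsilon)^2\big((1+\epsilon)(r+1)+2H\big)$$
rounds and commits to it.

Finally, replace each of the at most $C_0$ rounds in which a batch is performed by $g$ rounds. During these rounds, each player performs its own duel and those of its fictitious leaves. Distances do not increase and waiting times do not decrease, so the simulation is valid. It adds at most $C_0(g-1)\le\epsilon r$ rounds. ∎

## D FULLY DISTRIBUTED ALGORITHM PROOFS

**Lemma D.1.** *Fix $S$ and run (3) once with the true margins, obtaining pivots $P$. With probability at least $1/2$, both of the following hold:*

*(a) Every $i\in S$ has $\Delta_{ij}<\Delta/2$ for some $j\in P$.*

*(b) All estimates with error at most $\Delta/(16s_0^2)$ on $S\times S$ produce the same $P$.*

*Proof.* Given the earlier choices, $j_p$ has law proportional to $w_p$. One of $\Delta_{ij}$ and $\Delta_{ji}$ is nonpositive, so $e^{-\psi(\Delta_{ij})}+e^{-\psi(\Delta_{ji})}\le1+e^{-1}$. Hence the total weight satisfies
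$$\mathbb E[w_{p+1}(S)\mid w_p]\le\tfrac12(1+e^{-1})\,w_p(S)\le e^{-1/3}w_p(S).$$
The final total weight has mean at most $1/4$. It is thus below $1$ with probability at least $3/4$. In that case every individual weight has decreased, which gives (a).

As long as the choices agree, estimates as in (b) change each log-weight by at most $1/(8s_0)$. The next choice therefore agrees if the smallest ratio $\xi_{p,i}/w_p(i)$ is below all the others by a factor greater than $e^{\zeta}$, where $\zeta=1/(4s_0)$. This has conditional probability
$$\sum_{i\in S}\frac{w_p(i)}{w_p(i)+e^\zeta\,(w_p(S)-w_p(i))}\ge e^{-\zeta}\ge1-\zeta.$$
A union bound over the $s_0$ choices shows that (b) fails with probability at most $1/4$. ∎

**Proof of Theorem 5.1.** Put $n=C_1K\ell^5/\Delta^2$. For $1\le r<T$, put $g=\lceil\epsilon r\rceil$. Repeatedly delete a player that has fewer than $n/g$ remaining players within distance $r$, counting itself. Call the set that remains $\mathcal K_r$.

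For $c=1,2,3$, let $I_c$ consist of the $g$ rounds following round $(c-1)(r+g)$. For $v\in\mathcal K_r$, define
$$Y_c(v)=(\mathcal K_r\cap\mathcal N_r(v))\times I_c.$$
This set has at least $n$ moves, and all of them precede $(v,t)$ when $t>c(r+g)$. We only consider such sets within the horizon.

**Good events.** Each of the following fails with probability at most $1/(4T)$.

1. For all $x$ and $i\ne j$, $|\hat\Delta^x_{ij}-\Delta_{ij}|\le\sqrt{3\ell/n^x_{ij}}$. Indeed, successive outcomes of a fixed pair among the moves preceding $x$ are i.i.d. Apply Hoeffding's inequality and a union bound over moves, pairs and counts.
2. Some repetition of (3) satisfies Lemma D.1. Denote its pivots by $P$.
3. Lemma C.1 holds for $s_0$-tuples and $U(P)=\{i:\Delta_{ij}\ge\Delta/2\text{ for all }j\in P\}$. Together with item 2, this gives $|U(P)\cup P|=O(\sqrt K\ell^2)$.
4. Put $p_1=1/(12K)$ and $p_2=p_3=1/(C_2K\ell^4)$. For every $r,c,v$ and every pair, if each move of $Y_c(v)$ draws the pair with conditional probability at least $p_c$, then at least $p_cn/2$ of them draw it. By the martingale Chernoff bound, each such implication fails with probability at most $e^{-p_cn/8}$. A union bound suffices when $C_1$ is large relative to $C_2$.

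Assume all four. Then $i^*\in\mathcal C_x\subseteq\mathcal C_y$ whenever $y\prec x$. Moreover, for $i\ne j$,
$$\Delta_{ij}<\Delta/2\ \text{ and }\ n^x_{ij}\ge48\Lambda\quad\Longrightarrow\quad i\notin\mathcal C_x.\tag{10}$$

**Players in $\mathcal K_r$ commit after at most $3(r+g)$ rounds.** Let $m\in\mathcal K_r$ and $x=(m,3(r+g)+1)$. Suppose that $x$ is within the horizon and that $\mathcal C_x$ contains some $i\ne i^*$. Then no move preceding $x$ has committed. We consider only such moves below.

Every pair of $S$ is drawn with probability at least $p_1$ at each move. By items 1 and 4, and since $s_0=O(\ell)$, the moves in $\mathcal K_r\times I_2$ have errors at most $\Delta/(16s_0^2)$ on $S\times S$ when $C_1$ is large. Their $O(\ell^2)$ pivots therefore include $P$.

These moves draw each pair that meets $P$ with probability at least $p_2$ when $C_2$ is large. By item 4 and (10), every move $y\in Y_3(m)$ has $\mathcal C_y\subseteq U(P)\cup P$.

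Each such $\mathcal C_y$ contains $i$ and $i^*$ and has size $O(\sqrt K\ell^2)$. So $y$ draws $\{i,i^*\}$ with probability at least $p_3$. Item 4 and (10) now give $i\notin\mathcal C_x$, a contradiction.

**Counting the other players.** Let $Z_r$ be the complement of $\mathcal K_r$. Charge each ordered pair $(m,m')$ with $m\in Z_r$ and $\operatorname{dist}(m,m')\le r$ to whichever member was deleted first. This gives
$$\sum_{m\in Z_r}|\mathcal N_r(m)|\le(2n/g)\,|Z_r|.$$
Hence at least a $1-\epsilon$ fraction of $Z_r$ has $|\mathcal N_r(m)|<2n/(\epsilon g)$. For those players, $V_m(r)<N:=2n/\epsilon^2$. Therefore
$$(1-\epsilon)|Z_r|\le|\{m:\tau_m(N)>r\}|.$$

Let $r_m$ be the least $r<T$ with $m\in\mathcal K_r$, or $T$ if there is none. Then
$$\sum_mr_m\le M+\sum_{r=1}^{T-1}|Z_r|\le\frac1{1-\epsilon}\sum_m\tau_m(N).$$
Player $m$ incurs regret in at most $3(1+\epsilon)r_m+3$ rounds. The failure events add at most $M\Delta_{\max}$ to the expected group regret. ∎

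## E PROOFS FOR SECTION 6

### E.1 Proof of Theorem 6.1(a)

Balls satisfy $|\mathcal N_r(m)|\le3(d-1)^r$ for all $r$, and $|\mathcal N_r(m)|\ge(d-1)^r$ for $r$ below half the girth. Lemma 2.1 then gives the formula for rewards.

**Upper bound.** In round 1, every player duels a uniform pair. After $(1+o(1))t_0$ rounds, each player has received $CK^2\Lambda$ of these duels. With probability at least $1-1/T$, the CW is then the unique arm with a positive empirical margin against every other arm. The player commits to it.

**Lower bound.** Fix $\epsilon\in(0,1)$ and apply Theorem 3.1 with $\eta=\epsilon$. At most $3^j(d-1)^t$ chains preceding $(m,t+1)$ use a given set of $j\ge1$ rounds. Thus
$$W_\beta(m,t+1)\le1+\big((1+3\beta)^t-1\big)(d-1)^t\le1+3\beta t\,(1+3\beta)^t(d-1)^t.$$
Either of the two alternative hypotheses gives $\ln(1+3\beta)=o(\ln(d-1))$. Also, $\beta=O(\Delta^2\ln K)$. Uniformly in $t\le(1-\epsilon)t_0$, we obtain
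$$W_\beta(m,t+1)\le1+\Delta^2(K^2/\Delta^2)^{1-\epsilon+o(1)}\le K^{2-2\epsilon+o(1)}.$$
Each of these rounds therefore costs $(1-o(1))\Delta$ in expectation. Let $\epsilon\to0$. ∎

### E.2 Proof of Theorem 6.1(b)

A $t$-step walk from depth $h$ makes at most $\min\{t,(t+L-h)/2\}$ downward steps. Hence
$$\omega_m(t)\le3^t\,d^{\min\{t,(t+L-h)/2\}}.\tag{11}$$
Walks that first ascend and then descend give a matching lower bound on ball sizes. For $1\le t\le4L$, this shows
$$\log_dV_m(t)=\min\{t,(t+L-h)/2,L\}+o(L).$$
Lemma 2.1 now gives the formula for rewards.

**Lower bound.** Let $t\le(4\sigma-1-\epsilon)L+h$ and $\eta=\epsilon/4$. Since $\beta$ is bounded and $d\to\infty$, inequalities (1) and (11) give
$$W_\beta(m,t+1)\le d^{(2\sigma-\epsilon/2+o(1))L}=o(K^{2-\eta}).$$
By Theorem 3.1, each such round costs $(1-o(1))\Delta$ in expectation.

**Upper bound.** Take $\epsilon$ small enough that $z=2\sigma-1+5\epsilon<1$. Put $u=\lceil1/\epsilon\rceil$, $n=u^2$ and $\lambda=\lceil zL/n\rceil$. Merge the lowest $n\lambda$ levels of the tree into $n$ levels of delay $\lambda$. Their branching is $d^\lambda=K^{\Omega(1)}$, which eventually exceeds every fixed power of $\Lambda$.

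Lemma C.3 gives a sampler at height $n\lambda$ with at most $\lceil d^{(\sigma-z+2\epsilon+o(1))L}\rceil$ blocks. There are $d^{(1-z-o(1))L}$ nodes at that height, and $2(\sigma-z+2\epsilon)<1-z$. We can therefore assign a separate node to every pair of blocks.

Each such node obtains its two tokens, compares them in one batch, and sends the tokens and the estimate to the root. The root selects the block that wins all comparisons and takes the most frequent arm of one of its tokens. If there is only one block, it uses a token of that block directly. By the accuracy argument in Lemma C.2, the result is the CW with probability at least $1-1/T$. The time taken is at most
$$(3+4/u)n\lambda+2\lambda+(L-n\lambda)=(4\sigma-1+O(\epsilon))L.$$
A player of depth $h$ learns the answer $h$ rounds later. Let $\epsilon\to0$ slowly.

In both parts, the upper bounds hold for all players under one algorithm, and the lower bounds use one prior. They can therefore be summed over players. ∎

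### E.3 Proof of Corollary 6.2

Suppose (2) held for all $\epsilon>0$ with a constant $c$ in place of $3$. Fix $\sigma\in[1/2,1)$, and take $\epsilon$ with $(1+\epsilon)\sigma<1$. At the root in Theorem 6.1(b), we would have
$$4\sigma-1\le(c+\epsilon)(1+\epsilon)\sigma.$$
Letting $\epsilon\to0$ and then $\sigma\to1$ gives $c\ge3$.

On the same trees, the group regrets are $(4\sigma+o(1))\Delta ML$ with duels and $(2\sigma+o(1))\Delta ML$ with rewards. Multiplying $K$ by $C_\epsilon\ell^5$ does not change $\sigma$, so the constant in (4) is at least $2$. ∎
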